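# Labeled and Unlabeled Examples in High Intrinsic Dimension: The Minimax Risk of Lipschitz Regression on an Unknown Embedded Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression of a Lipschitz function with bounded labels from $l$ labeled and $u$ unlabeled examples. The marginal distribution is the image of the uniform measure on $[-1,1]^d$ under an unknown bi-Lipschitz embedding in $\mathbb R^D$, where $d$ is large and $D\ge d^3$ is polynomial in $d$. For any fixed positive distortion and all $l+u\le e^{d^2}$, we show that the minimax squared error is

$$\frac1{\lambda_d(l)}+(l+u)^{-2/d}$$

up to constants **independent of the dimension**. Here $\lambda_d(l)$ is the normalized $l$-th Laplacian eigenvalue of a flat torus. For $l\ge e^d$, knowledge of the marginal therefore lowers the error by a factor of order $d$. At a small fixed accuracy, unlabeled data reduce the number of labels from exponential to polynomial in $d$.

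A large gain survives on nearly flat manifolds. If squared distances are distorted by at most $1+\delta$, with $1/d\le\delta\le1$, then $\exp(\Theta(\delta d\log(e/\delta)))$ examples are necessary and sufficient at a small fixed accuracy, and only polynomially many of them need labels. Our estimator uses exhaustive search and is not computationally efficient.

## 1. Introduction

In this paper we determine the value of unlabeled data in a basic model of learning on a manifold, keeping track of the intrinsic dimension.

Belkin, Niyogi and Sindhwani (2006) proposed that the geometry of the marginal distribution should decide which functions a learner regards as simple. The first open problem in their paper asks how the generalization error depends on the numbers of labeled and unlabeled examples. Later work gave answers of two kinds. On a regular manifold, supervised methods already attain the optimal exponent (Bickel and Li, 2007; Lafferty and Wasserman, 2007). On manifolds or clusters that nearly touch, unlabeled data can be decisive (Singh et al., 2008; Niyogi, 2013). These results suggest that unlabeled data help only when ambient distances are misleading. We show that in high dimension this is not so. Related work is discussed further in Section 4.4.

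Our model is a cube of large dimension $d$, embedded with bounded distortion in a space of polynomially larger dimension. The main points are as follows.

1. For fixed distortion and sample sizes up to $e^{d^2}$, we find the minimax risk of Lipschitz regression as a function of $l$, $u$ and $d$, up to dimension-free constants (Theorem 2). For $l\ge e^d$ it is
$$\frac{l^{-2/d}}{d}+(l+u)^{-2/d}.$$
The first term is the cost of learning a function on a known manifold. The second is the cost of not knowing the manifold, and it can be paid with unlabeled examples.

2. We find how much bending it takes for the geometry of the marginal to matter (Theorem 3). At a small fixed accuracy and distortion $1+\delta$, polynomially many examples suffice exactly when $\delta=O(1/d)$. Beyond that point supervised learning needs superpolynomially many labels, while semi-supervised learning does not. This happens even for analytic manifolds whose curvature tends to zero and whose geodesic and Euclidean distances agree within a factor $1+o(1)$.

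3. For fixed distortion and $e^d\le u\le e^{d^2}/2$, the marginal can be estimated with squared Wasserstein error of order $u^{-2/d}$, and no better (Corollary 12). The error of the empirical measure is larger by a factor of order at least $d$.

### 1.1 The Significance of the Dimension

When the error decays like $l^{-2/d}$, a factor $d$ in the error is worth a factor $d^{d/2}$ in the number of labels. An analysis whose constants may depend on $d$ cannot detect such a gain.

The factor has a simple source. A Lipschitz function has Dirichlet energy of order at most one, while a bi-Lipschitz embedding has energy of order $d$. To resolve the embedding to a given accuracy, one must therefore go $d$ times higher in the spectrum of the Laplacian than to resolve the target. One might hope to predict well without resolving the embedding. Our lower bounds show that in the worst case this is impossible.

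### 1.2 Outline of the Paper

Section 2 sets up the model and states the theorems. Section 3 proves the lower bounds. Section 4 gives the estimator, proves the upper bounds and discusses related work. Section 5 treats the unsupervised and fully supervised cases, and Section 6 concludes.

## 2. The Semi-Supervised Learning Model

### 2.1 Background

Let $Q=[-1,1]^d$, $d\ge2$, carry the uniform probability measure. For $\delta>0$, let $\mathcal T_\delta$ be the set of maps $T:Q\to\mathbb R^D$ with $T(0)=0$ and

$$|z-z'|^2\le |T(z)-T(z')|^2\le(1+\delta)|z-z'|^2 .\tag{1}$$

Write $P_T$ for the image of the uniform measure under $T$. Let $\mathcal F$ be the set of 1-Lipschitz functions $\mathbb R^D\to[-1,1]$. On $\mathcal M=T(Q)$, geodesic and Euclidean distances differ by a factor of at most $\sqrt{1+\delta}$. Hence $\mathcal F$ also expresses smoothness along $\mathcal M$.

A distribution of examples $(x,y)$ is *admissible* if its marginal is $\mathcal P_X=P_T$ for some $T\in\mathcal T_\delta$, its labels satisfy $|y|\le1$, and $\mathbb E[y\mid x]=f(x)$ for some $f\in\mathcal F$. A learner, possibly randomized, receives $l\ge1$ labeled and $u\ge0$ unlabeled independent examples. We put $n=l+u$ and

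$$R(l,u)=\inf_{\hat f}\ \sup_{\text{admissible}}\ \mathbb E\,\|\hat f-f\|^2_{L^2(\mathcal P_X)} .$$

The zero predictor shows that $R\le1$. Let $R^*(l)$ be the same quantity for learners that are told $\mathcal P_X$.

The results are expressed through

$$N(s)=\#\{j\in\mathbb Z^d:|j|^2\le s\},\qquad \lambda_d(n)=\min\{s\in\mathbb N:N(s)>n\}.$$

Thus $\pi^2\lambda_d(n)$ is the $n$-th nonzero eigenvalue of the torus $(\mathbb R/2\mathbb Z)^d$, counted with multiplicity. Inverting the estimates of Lemma 4(a) gives, with absolute constants,

$$\lambda_d(n)\asymp\begin{cases}1+\dfrac{\log n}{\log(ed/\log n)},&2\le n\le e^d,\\[2mm] d\,n^{2/d},&n\ge e^d.\end{cases}\tag{2}$$

### 2.2 Marginal $\mathcal P_X$ Known

We start with the benchmark. It is a version for the cube of results of Bizeul and Klartag (2025).

**Theorem 1** *There are absolute constants $c,C>0$ such that, for $D\ge d$ and $l\le e^{d^2}$,*

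$$\frac c{\lambda_d(l)}\le R^*(l)\le\frac{C(1+\delta)}{\lambda_d(l)} .$$

*The lower bound already holds for the flat embedding $T(z)=(z,0)$.*

For a small fixed $\varepsilon$ and large $d$, a learner that knows the marginal thus needs $d^{\Theta(1/\varepsilon)}$ labels to reach risk $\varepsilon$, when $\delta$ is bounded.

### 2.3 Marginal $\mathcal P_X$ Unknown

The following is our main result.

**Theorem 2** *Fix $\delta>0$ and $A\ge3$. There are $c,C,d_0>0$, depending only on $\delta$ and $A$, such that for $d\ge d_0$, $d^3\le D\le d^A$ and $l+u\le e^{d^2}$,*

$$c\left(\frac1{\lambda_d(l)}+(l+u)^{-2/d}\right)\le R(l,u)\le C\left(\frac1{\lambda_d(l)}+(l+u)^{-2/d}\right).$$

*The same bounds hold if the left inequality in (1) is dropped, so that $T$ is any $\sqrt{1+\delta}$-Lipschitz map with $T(0)=0$.*

The next theorem lets the distortion vanish as the dimension grows.

**Theorem 3** *There are absolute constants $c,d_0>0$, and for each $A\ge3$ a constant $C$, with the following property. Let $d\ge d_0$, $d^3\le D\le d^A$ and $0<\delta\le1$, and put*

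$$k=\lceil\delta d\rceil,\qquad H=k\log(ed/k).$$

1. *If $l+u\le e^{cH}$, then $R(l,u)\ge c$. This remains true if $T$ is required to be real-analytic with $\|\nabla^2T\|\le C\sqrt\delta$ everywhere.*
2. *If $0<\varepsilon<1$, $l\ge d^{C/\varepsilon}$ and $l+u\ge e^{CH/\varepsilon}$, then $R(l,u)\le\varepsilon$.*

Norms of derivatives are operator norms throughout.

**Remark 1:** Take $\delta=d^{-a}$ with $0<a<1$, and fix a small accuracy. Supervised learning needs $\exp(\Theta(d^{1-a}\log d))$ labels. With $\exp(O(d^{1-a}\log d))$ unlabeled examples, polynomially many labels suffice.

**Remark 2:** For $n\le e^{d^2}$, the quantities $n^{-2/d}$ and $n^{-2/(d+2)}$ differ by a factor of at most $e^4$. Theorem 2 is therefore consistent with the classical exponent for noisy regression. Its range extends down to errors that are exponentially small in $d$.

**Remark 3:** Theorem 2 assumes no curvature bound, and the manifolds in its lower bound bend at scale $n^{-1/d}$. Those in Theorem 3 have second fundamental form of size $O(\sqrt\delta)$.

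## 3. Theoretical Underpinnings and Lower Bounds

### 3.1 Counting Frequencies

**Lemma 4** *Let $s\ge1$ be an integer.*

*(a) For $0<x\le1/2$ we have $N(s)\le x^{-s}e^{4xd}$. Moreover,*

$$(2d/s)^s\le N(s)\le(15d/s)^s\quad(s\le d),\qquad (s/d)^{d/2}\le N(s)\le(34s/d)^{d/2}\quad(s\ge d).$$

*(b) $N(9s)\ge B(s)N(s)$, where $B(s)=\max\{d,2^{\min(s,d)}\}$.*

*(c) Let $r\ge1$ be an integer and $C_r=9^{5r}$. If $n\le e^{d^2}$ and $\lambda_d(n)>C_r$, then some integer $s\ge\lambda_d(n)/(2C_r)$ satisfies $(ds)^rN(s)\le n$.*

**Proof** (a) For $0<x<1$ we have $N(s)\le x^{-s}\big(\sum_{i\in\mathbb Z}x^{i^2}\big)^d$. When $x\le 1/2$ the sum is at most $1+4x$, which gives the first claim. For $s\le d$ take $x=s/(2d)$. For $s\ge d$ take $x=e^{-d/(2s)}$ and bound the sum by $1+\sqrt{2\pi s/d}$. The lower bounds count, respectively, vectors in $\{0,\pm1\}^d$ with $s$ nonzero entries and vectors with all $|j_i|\le\sqrt{s/d}$.

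(b) Let $|j|^2\le s$, and let $j'\in\{0,1\}^d$ have at most $s$ ones. There are at least $B(s)$ such $j'$. The map $(j,j')\mapsto2j+j'$ is injective, and $|2j+j'|^2\le9s$.

(c) Take $s=\lfloor(\lambda_d(n)-1)/C_r\rfloor\ge1$. By (a), $s\le\lambda_d(n)\le de^{2d}+1\le16^d$. Hence $s\le B(s)^4$ and $ds\le B(s)^5$. Applying (b) $5r$ times gives

$$(ds)^rN(s)\le N(C_rs)\le N(\lambda_d(n)-1)\le n.\qquad\blacksquare$$

Both lower bounds use Fourier features. Let $J\subset\mathbb Z^p$ be finite, nonempty, and invariant under permutations and sign changes of the coordinates. Define $\Phi:\mathbb R^p\to\mathbb R^{|J|}$ as $|J|^{-1/2}$ times the following list of functions: $\sqrt2\cos(\pi j\cdot z)$ and $\sqrt2\sin(\pi j\cdot z)$ for each pair $\pm j\ne0$ in $J$, and the constant $1$ if $0\in J$. Then

$$|\Phi(z)|=1\ \text{ for all }z,\qquad \mathbb E\,\Phi(z)\Phi(z)^{\top}=I/|J|\ \text{ for }z\text{ uniform on }[-1,1]^p.\tag{3}$$

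### 3.2 The Lower Bound in Theorem 1

Take the flat embedding and identify $\mathcal M$ with $Q$. Put $s=9^4\lambda_d(l)$ and $J=\{j\in\mathbb Z^d:|j|^2\le s\}$. By Lemma 4(b), $|J|\ge16l$.

Let $g=\langle\xi,\Phi\rangle$, where $\xi$ is a standard Gaussian vector. Let $F=\operatorname{sign}g$ and $\tau=1/(\pi\sqrt s)$, and define

$$f(z)=\tau\,\mathbb E_{\xi'}F(z+\tau\xi'),\qquad \xi'\sim\mathcal N(0,I_d).$$

For a unit vector $w$ we have $\partial_wf(z)=\mathbb E_{\xi'}[F(z+\tau\xi')\,\xi'\cdot w]$. So $f$ is 1-Lipschitz and bounded by 1. Let the labels be $\pm1$ with mean $f$.

Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto the span of the coordinates of $\Phi$. Then $\Pi f=S\,\Pi F$, where $S$ multiplies frequency $j\in J$ by $\tau e^{-\pi^2\tau^2|j|^2/2}\ge\tau e^{-1/2}$. Given a predictor $\hat f$, which we may take to be bounded, let $\hat F$ be the point of the unit ball nearest to $S^{-1}\Pi\hat f$. Since $\|\Pi F\|\le1$,

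$$\|\hat F-\Pi F\|\le e^{1/2}\tau^{-1}\|\hat f-f\| .\tag{4}$$

Condition on all inputs and on the learner's internal randomness. These are independent of $\xi$. The function $\hat F$ is now one of at most $2^l$ fixed functions. By (3), the inner product of each with $g$ is a centered Gaussian of variance at most $1/|J|$. Therefore

$$\mathbb E\langle\hat F,g\rangle\le\sqrt{2l\log2/|J|}<0.295 .$$

On the other hand, $\mathbb E\langle\Pi F,g\rangle=\mathbb E|g(z)|=\sqrt{2/\pi}>0.797$ and $\mathbb E\|g\|^2=1$. By Cauchy–Schwarz, $\mathbb E\|\hat F-\Pi F\|^2\ge1/4$. With (4) this gives $\mathbb E\|\hat f-f\|^2\ge1/(4e\pi^2s)$. The argument allows any number of unlabeled examples. ∎

### 3.3 A Random Field of Directions

We will embed one coordinate of the cube along a direction $v(z)$ that depends on the other coordinates. The field $v$ must turn slowly, yet its sign at a new point must be unpredictable.

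In this subsection $p=d-1$, and $J\subset\{-q,\dots,q\}^{d-1}$ for an integer $1\le q\le e^{2d}$. Put

$$m=d^3-d,\qquad \sigma^2=\frac{\pi^2}{|J|}\sum_{j\in J}j_1^2\le\pi^2q^2 .$$

Let $\Gamma$ be an $m\times|J|$ matrix of independent standard Gaussians, and set

$$G(z)=m^{-1/2}\,\Gamma\Phi(z),\qquad v(z)=G(z)/|G(z)| .$$

All $o(1)$ terms refer to $d\to\infty$ and are uniform in the other parameters.

**Lemma 5** *There is an event $\mathcal E$, determined by $\Gamma$ and of probability $1-o(1)$, on which $v$ is real-analytic and satisfies $\|\nabla v\|\le4\sigma$ and $\|\nabla^2v\|\le Cq\sigma$ everywhere. Here $C$ is absolute.*

**Proof** Let $w$ be a unit vector, and write $\operatorname{avg}$ for the average over $j\in J$. The symmetries of $J$ and Jensen's inequality give

$$|\partial_w\Phi|^2=\pi^2\operatorname{avg}(j\cdot w)^2=\sigma^2,$$

$$|\partial_w^2\Phi|^2=\pi^4\operatorname{avg}(j\cdot w)^4\le3\pi^4\operatorname{avg}\Big(\sum_ij_i^2w_i^2\Big)^2\le3\pi^4\operatorname{avg}j_1^4\le(6q\sigma)^2 .$$

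Choose a grid of at most $(Cqd)^d$ points that comes within $\ell_\infty$ distance $1/(10\pi qd)$ of every point of the torus. Choose also a $1/4$-net of the unit sphere with at most $9^d$ points.

For a fixed vector $a$, we have $\frac34|a|\le m^{-1/2}|\Gamma a|\le\frac54|a|$ except with probability $2e^{-cm}$. Let $\mathcal E$ be the event that this holds for $a=\Phi(z)$, $\partial_w\Phi(z)$ and $\partial_w^2\Phi(z)$, at all grid points $z$ and net points $w$. There are $e^{O(d^2)}$ such vectors, so $\mathbb P(\mathcal E)=1-o(1)$.

Let $F$ be a vector-valued trigonometric polynomial with frequencies in $\pi J$. Bernstein's inequality, applied to its scalar projections, gives $\sup|\partial_iF|\le\pi q\sup|F|$. Hence $F$ differs from its value at the nearest grid point by at most $\frac1{10}\sup|F|$. In particular, $\sup|F|$ is at most $10/9$ times the maximum over the grid.

Apply this to $G$, $\partial_wG$ and $\partial_w^2G$. Passing from the net to the sphere costs a factor $4/3$ for linear maps and a factor $2$ for symmetric bilinear maps. On $\mathcal E$ we obtain, everywhere,

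$$|G|\ge\tfrac12,\qquad\|\nabla G\|\le2\sigma,\qquad\|\nabla^2G\|\le17q\sigma .$$

The claims follow by the chain rule, using $\sigma^2\le\pi q\sigma$. ∎

**Lemma 6** *Let $z_0,\dots,z_n$ be independent uniform points of $[-1,1]^{d-1}$, independent of $\Gamma$, and let $\omega=(z_0,\dots,z_n,G(z_1),\dots,G(z_n))$. If $|J|\ge d^4n$, then the laws of $(\omega,G(z_0))$ and $(\omega,-G(z_0))$ are at total variation distance $o(1)$.*

**Proof** Let $\Pi$ project onto the span of $\Phi(z_1),\dots,\Phi(z_n)$, and put $\rho=|\Pi\Phi(z_0)|$. By (3), $\mathbb E\rho^2\le n/|J|\le d^{-4}$.

Given $\omega$, the vector $\Gamma\Phi(z_0)$ is Gaussian with mean $\mu=\Gamma\Pi\Phi(z_0)$ and covariance $(1-\rho^2)I_m$. The total variation distance between this law and its reflection is at most $|\mu|/\sqrt{1-\rho^2}$. Since $\mathbb E|\mu|^2=m\,\mathbb E\rho^2\le1/d$, the distance in the lemma is at most

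$$\mathbb P(\rho^2>\tfrac12)+\sqrt2\,\mathbb E|\mu|\le2d^{-4}+\sqrt{2/d}.\qquad\blacksquare$$

Now write points of $Q$ as $(z,t)$ with $t\in[-1,1]$. Let $\gamma(t)=(a(t),h(t))$ be a bi-Lipschitz plane curve with $\gamma(0)=0$ and $|h|\le b\le1$. Let $\mathcal I\subset[-1,1]$ be a finite union of disjoint intervals, on each of which $a$ is constant and $h(t)$ equals $t$ minus the midpoint of the interval. For $\Lambda\ge1$ define

$$T(z,t)=\Lambda\,\big(z,\ a(t),\ h(t)v(z)\big)\in\mathbb R^{d^3}\subset\mathbb R^D .\tag{5}$$

Because $v$ has unit length,

$$\Lambda^{-2}|T(z,t)-T(z',t')|^2=|z-z'|^2+|\gamma(t)-\gamma(t')|^2+h(t)h(t')\,|v(z)-v(z')|^2 .\tag{6}$$

On $\mathcal E$ the last term has absolute value at most $(4\sigma b)^2|z-z'|^2$.

**Proposition 7** *Suppose that $4\sigma b<1$, that $|J|\ge d^4(l+u)$, and that $T\in\mathcal T_\delta$ on $\mathcal E$. Then, with $t$ uniform on $[-1,1]$,*

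$$R(l,u)\ge\mathbb E\big[h(t)^2\mathbf 1_{\mathcal I}(t)\big]-o(1)\,b^2 .$$

*This bound already holds over the embeddings (5) with $\Gamma\in\mathcal E$.*

**Proof** On $\mathcal E$, equation (6) shows that $f(T(z,t))=h(t)$ defines a 1-Lipschitz function on $\mathcal M$. It extends to a member of $\mathcal F$. The noiseless labels $y=h(t)$ are therefore admissible.

Draw $\Gamma$ without conditioning on $\mathcal E$. Draw independent uniform points $(z_i,t_i)$ for $0\le i\le n$, and put $x_i=T(z_i,t_i)$; these are defined almost surely. Give the learner all of $(x_i,h(t_i))$, $1\le i\le n$. We may clip its prediction to $[-b,b]$, so that every squared loss below is at most $4b^2$. Put

$$S_\pm=\mathbb E\big[\mathbf 1_{\mathcal I}(t_0)\,(\hat f(x_0)\mp h(t_0))^2\big].$$

Then $S_++S_-\ge2\,\mathbb E[h^2\mathbf 1_{\mathcal I}]$.

Reflect $t_0$ in the midpoint of its interval. This preserves its law, fixes $a(t_0)$, and changes the sign of $h(t_0)$. Its effect on $x_0$ is the same as that of replacing $G(z_0)$ by $-G(z_0)$. Thus $S_-$ is obtained from $S_+$ by making this replacement while leaving the training data unchanged. By Lemma 6, $|S_+-S_-|\le o(1)b^2$.

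It follows that $S_+\ge\mathbb E[h^2\mathbf 1_{\mathcal I}]-o(1)b^2$. Restricting the expectation to $\mathcal E$ loses at most $4b^2\,\mathbb P(\mathcal E^c)=o(1)b^2$. Hence the learner has at least the stated risk for some $\Gamma\in\mathcal E$. ∎

### 3.4 The Lower Bounds in Theorems 2 and 3

**Proof** *(Theorem 2, lower bound)* Section 3.2 gives $R(l,u)\ge c/\lambda_d(l)$. It remains to prove $R(l,u)\ge cn^{-2/d}$.

Take $q=\lceil n^{1/(d-1)}\rceil$ and $J=\{-q,\dots,q\}^{d-1}$. For large $d$ we have $q\le e^{2d}$ and $|J|\ge2^{d-1}n\ge d^4n$. Since $n\le e^{d^2}$, we also have $q\le2e^2n^{1/d}$.

Fix $0<\beta\le1/2$ with $(1+\beta)^4\le1+\delta$. Let $1/b$ be the least odd integer that is at least $4\pi q/\beta$. Then $4\sigma b\le\beta$ and $b\ge c\beta n^{-1/d}$.

Define a homeomorphism $\Psi$ of the plane as follows. In each disc of radius $b$ centered at $(2bi,0)$, $i\in\mathbb Z$, rotate the concentric circle of radius $r$ through the angle

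$$\min\{\pi/2,\ \beta\log(b/r)\}.$$

Outside the discs let $\Psi$ be the identity. In polar frames the derivatives of $\Psi$ and $\Psi^{-1}$ are shears of size at most $\beta$. Both maps are therefore $(1+\beta)$-Lipschitz.

Let $\gamma(t)=\Psi(t,0)$, so that $|h|\le b$, and let $\alpha=e^{-\pi/(2\beta)}$. For $|t-2bi|\le\alpha b$ we have $\gamma(t)=(2bi,\,t-2bi)$. Let $\mathcal I$ be the union of those of these intervals that lie in $[-1,1]$. As $1/b$ is odd, $\mathcal I$ has probability $\alpha$, and

$$\mathbb E[h^2\mathbf 1_{\mathcal I}]=\alpha^3b^2/3 .$$

Take $\Lambda=1+\beta$. By (6), on $\mathcal E$ the map $T$ multiplies squared distances by at least $\min\{1,(1+\beta)^2(1-\beta^2)\}=1$ and by at most $(1+\beta)^4$. Thus $T\in\mathcal T_\delta$. For $d\ge d_0(\delta)$, Proposition 7 gives $R(l,u)\ge\alpha^3b^2/6\ge cn^{-2/d}$. Enlarging the class of maps can only increase the risk. ∎

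**Proof** *(Theorem 3, part 1)* Assume $n\le\exp(10^{-5}H)$. If $k<10^4$, then $l\le(ed)^{1/10}\le d$. In that case $\lambda_d(l)=1$, and Section 3.2 proves the claim with the flat embedding.

Suppose $k\ge10^4$, and put $s=\lfloor k/1000\rfloor\ge10$. Let $J$ consist of the vectors in $\{0,\pm1\}^{d-1}$ with exactly $s$ nonzero entries, so that $q=1$. Then $|J|\ge(d/s)^s$. For large $d$,

$$(d/s)^{s/2}\ge(d/10)^5\ge d^4,\qquad (d/s)^{s/2}\ge e^{H/4000}\ge n .$$

Hence $|J|\ge d^4n$. Since $\delta(d-1)\ge k-2$, we also have

$$16\sigma^2=\frac{16\pi^2s}{d-1}\le\frac\delta3 .$$

Take $\gamma(t)=(0,t)$, $b=1$, $\mathcal I=[-1,1]$ and $\Lambda^2=(1-\delta/3)^{-1}$. By (6), on $\mathcal E$ squared distances are multiplied by a factor between $1$ and $(1+\delta/3)/(1-\delta/3)\le1+\delta$. By Lemma 5, $T$ is real-analytic and

$$\|\nabla^2T\|\le\Lambda\,(2\|\nabla v\|+\|\nabla^2v\|)\le C\sqrt\delta .$$

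Proposition 7 gives $R(l,u)\ge1/3-o(1)$. ∎

In the last construction the target is simply the coordinate $t$, and $1/3$ is the risk of always predicting zero. In the worst case over this family, no learner does appreciably better than ignoring the data.

## 4. The Algorithm

The estimator first selects a marginal from a finite list, using no labels. It then selects a function from a list adapted to that marginal. Put

$$\kappa=1+\delta d .$$

If the left inequality in (1) is dropped, put $\kappa=(1+\delta)d$ instead, and let $\mathcal T_\delta$ denote the larger class. In both cases $\kappa\ge1+\delta$.

### 4.1 Spectral Approximation of Functions and Embeddings

Expand a Lipschitz map $F:Q\to\mathbb R^p$ in the orthonormal basis of products of Legendre polynomials. Denote the coefficients by $F_j\in\mathbb R^p$, $j\in\mathbb Z_{\ge0}^d$. The Legendre differential equation and Bessel's inequality give

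$$\sum_j\mu_j|F_j|^2\le\sum_{i=1}^d\mathbb E\big[(1-z_i^2)|\partial_iF|^2\big],\qquad\mu_j=\sum_ij_i(j_i+1).\tag{7}$$

**Lemma 8** *For $T\in\mathcal T_\delta$, $f\in\mathcal F$ and every integer $s\ge1$,*

$$\sum_{|j|^2>s}|(f\circ T)_j|^2\le\frac{1+\delta}s,\qquad\sum_{|j|^2>s}|T_j|^2\le\frac\kappa s .$$

**Proof** The right side of (7) is at most $1+\delta$ for $f\circ T$, and at most $\frac23(1+\delta)d$ for $T$. Since $\mu_j\ge|j|^2$, this proves the first bound, and also the second when $\kappa=(1+\delta)d$.

Now assume the left inequality in (1). For independent uniform $z,z'$,

$$\sum_{j\ne0}|T_j|^2=\tfrac12\mathbb E|T(z)-T(z')|^2\ge\tfrac12\mathbb E|z-z'|^2=d/3 .$$

Subtracting twice this inequality from (7) yields

$$\sum_{j\ne0}(\mu_j-2)|T_j|^2\le\tfrac23\delta d .$$

All terms are nonnegative. If $|j|^2>s$, then $\sum_ij_i\ge2$, so $\mu_j-2\ge|j|^2>s$. ∎

**Lemma 9** *Let $\mathcal G\subset L^2(Q;\mathbb R^p)$. Suppose that every $F\in\mathcal G$ satisfies $\|F\|\le\varrho$ and $\sum_{|j|^2>s}|F_j|^2\le\eta^2$. Then $\mathcal G$ has a $3\eta$-net, contained in $\mathcal G$, of cardinality at most $(1+2\varrho/\eta)^{pN(s)}$.*

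**Proof** The truncations to $|j|^2\le s$ lie in a ball of radius $\varrho$ and dimension at most $pN(s)$. Take a maximal subset of $\mathcal G$ whose truncations are $\eta$-separated. Comparing volumes bounds its size. Each member of $\mathcal G$ has its truncation within $\eta$ of that of a chosen member, and the two tails add at most $2\eta$. ∎

It matters that the net lies inside $\mathcal G$. Its members are then Lipschitz with the original constant, which truncated expansions need not be.

### 4.2 Estimating the Marginal

Let $W_2$ denote the quadratic Wasserstein distance.

**Proposition 10** *Let $s\ge1$ be an integer. From $n_1\ge700D(ds)^3N(s)$ independent inputs with law $P_T$, $T\in\mathcal T_\delta$, one can select $\hat T\in\mathcal T_\delta$ such that*

$$\mathbb E\,W_2(P_{\hat T},P_T)^2\le103\,\kappa/s .$$

**Proof** Put $\eta^2=\kappa/s$ and $\varrho^2=(1+\delta)d$, so that $\varrho^2/\eta^2\le ds$. All our marginals are supported in the closed ball $\mathcal X$ of radius $\varrho$ about the origin. Lemmas 8 and 9 give a $3\eta$-net $T_1,\dots,T_K$ of $\mathcal T_\delta$ with

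$$\log K\le2DN(s)\,ds .$$

Let $\mathcal B_i$ be the set of probability measures on $\mathcal X$ at $W_2$ distance at most $3\eta$ from $P_{T_i}$. It is convex and weakly compact. Since $W_2(P_T,P_{T_i})\le\|T-T_i\|$, we have $P_T\in\mathcal B_{i^*}$ for some $i^*$.

Call a pair $(i,i')$ *far* if $W_2(P_{T_i},P_{T_{i'}})>7\eta$. For a far pair, any $\mu\in\mathcal B_i$ and $\nu\in\mathcal B_{i'}$ satisfy

$$\eta^2\le W_2(\mu,\nu)^2\le4\varrho^2\operatorname{TV}(\mu,\nu).$$

Hence $\operatorname{TV}(\mu,\nu)\ge\theta$, where $\theta=1/(4ds)$.

Total variation is the supremum of $\int\varphi\,d(\mu-\nu)$ over continuous $\varphi:\mathcal X\to[0,1]$. This integral is affine and continuous separately in $\varphi$ and in $(\mu,\nu)$. Both variables range over convex sets, and $\mathcal B_i\times\mathcal B_{i'}$ is compact. By the minimax theorem (Sion, 1958), the supremum and the minimum may be exchanged. So there is a single function $\varphi_{ii'}$ with

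$$\int\varphi_{ii'}\,d(\mu-\nu)\ge\theta/2\qquad\text{for all }\mu\in\mathcal B_i,\ \nu\in\mathcal B_{i'} .\tag{8}$$

Let $\|\mu-\nu\|_*$ be the maximum of $|\int\varphi_{ii'}\,d(\mu-\nu)|$ over all far pairs, or zero if there are none. Let $\mu_{\rm emp}$ be the empirical measure. Choose $\hat\imath$ to minimize $\inf_{\mu\in\mathcal B_i}\|\mu-\mu_{\rm emp}\|_*$, and put $\hat T=T_{\hat\imath}$.

By Hoeffding's inequality, $\|\mu_{\rm emp}-P_T\|_*<\theta/4$ except with probability at most

$$2K^2e^{-n_1\theta^2/8}\le2e^{-ds}.$$

On this event some $\mu\in\mathcal B_{\hat\imath}$ satisfies $\|\mu-P_T\|_*<\theta/2$. By (8), the pair $(\hat\imath,i^*)$ is then not far, and so $W_2(P_{\hat T},P_T)\le10\eta$. The exceptional event contributes at most $8\varrho^2e^{-ds}\le8\eta^2ds\,e^{-ds}\le3\eta^2$ to the expectation. ∎

### 4.3 Using the Labels

We use a standard oracle inequality (Györfi et al., 2002, Theorem 7.1). Suppose the labels lie in $[-1,1]$ and have regression function $f$. Let $\hat f$ minimize the squared error on $l_1$ independent examples among fixed functions $f_1,\dots,f_M$ with values in $[-1,1]$. Then, with norms in $L^2(\mathcal P_X)$ and $C$ absolute,

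$$\mathbb E\|\hat f-f\|^2\le2\min_i\|f_i-f\|^2+C\,\frac{1+\log M}{l_1}.\tag{9}$$

**Proposition 11** *Let $s\ge1$ be an integer and let $T'\in\mathcal T_\delta$ be given. From $l_1\ge s^2N(s)/2$ labeled examples of any admissible distribution, one can select $\hat f$ with*

$$\mathbb E\|\hat f-f\|^2_{L^2(\mathcal P_X)}\le C\Big(\frac{1+\delta}s+W_2(P_{T'},\mathcal P_X)^2\Big),$$

*where $C$ is absolute.*

**Proof** Put $\zeta^2=(1+\delta)/s$. Apply Lemmas 8 and 9 to $\{g\circ T':g\in\mathcal F\}$. This gives a $3\zeta$-net $f_1,\dots,f_M\in\mathcal F$ of $\mathcal F$ in $L^2(P_{T'})$, with $\log M\le2sN(s)$. Each difference $f_i-f$ is 2-Lipschitz. An optimal coupling therefore gives

$$\|f_i-f\|_{L^2(\mathcal P_X)}\le\|f_i-f\|_{L^2(P_{T'})}+2W_2(P_{T'},\mathcal P_X).$$

Now apply (9). ∎

Table 1: Summary of the estimator

| | |
|---|---|
| **Input** | $l$ labeled examples, $u$ unlabeled examples, integers $s,s'$ |
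| **Step 1** | Set aside $\lceil l/2\rceil$ labeled examples. |
| **Step 2** | From the inputs of all other examples, select $\hat T$ by Proposition 10 with cutoff $s'$. |
| **Step 3** | Build the net of Proposition 11 for $\hat T$ with cutoff $s$. |
| **Output** | The member of this net with least squared error on the examples set aside. |

For $n\ge2$, Step 2 uses at least $n/3$ inputs, and these are independent of the examples set aside. The two propositions thus give

$$R(l,u)\le C\Big(\frac{1+\delta}s+\frac\kappa{s'}\Big)\quad\text{if}\quad l\ge s^2N(s)\ \text{ and }\ n\ge2100D(ds')^3N(s').\tag{10}$$

**Proof** *(Theorem 1, upper bound)* If $\lambda_d(l)\le C_2$, use the zero predictor. Otherwise choose $s$ by Lemma 4(c) with $r=2$, and apply Proposition 11 with $P_{T'}=\mathcal P_X$. ∎

**Proof** *(Theorem 2, upper bound)* Let $r=\lceil A\rceil+15$, so that $2100D(ds')^3\le(ds')^r$. If $\lambda_d(l)\le C_r$, use the zero predictor. Otherwise Lemma 4(c), applied to $l$ and to $n$, supplies $s$ and $s'$ for (10). Together with $R\le1$, this gives

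$$R(l,u)\le C\Big(\frac1{\lambda_d(l)}+\min\Big\{1,\frac d{\lambda_d(n)}\Big\}\Big).$$

If $n\le15^d$, then $1\le225\,n^{-2/d}$. If $n>15^d$, then Lemma 4(a) gives $\lambda_d(n)>d$ and $n<(34\lambda_d(n)/d)^{d/2}$, so $d/\lambda_d(n)\le34\,n^{-2/d}$. ∎

**Proof** *(Theorem 3, part 2)* Here $\kappa\le2k$. Take $s'=sk$ in (10), so that the bound on the risk is at most $4C/s$, and choose $s=\lceil4C/\varepsilon\rceil$. Lemma 4(a), with $x=1/(2d)$ and with $x=k/(2d)$, gives

$$N(s)\le e^2(2d)^s,\qquad N(sk)\le(2d/k)^{sk}e^{2k}\le e^{3sH}.$$

Since $H\ge\log(ed)$, both conditions in (10) hold when $l\ge d^{C'/\varepsilon}$ and $n\ge e^{C'H/\varepsilon}$, for a constant $C'$ depending only on $A$. ∎

**Efficiency Issues:** Both selections are exhaustive searches over very large lists. We do not claim that Laplacian regularized least squares, or any other efficient method, attains these bounds.

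### 4.4 Related Work and Connections

**Manifold regularization** (Belkin et al., 2006): As in that framework, our estimator learns the geometry without labels, uses a Laplacian-type spectrum to limit the functions that the labels must distinguish, and predicts with functions defined on the whole ambient space. It builds no neighborhood graph.

**Rates in fixed dimension** (Bickel and Li, 2007; Lafferty and Wasserman, 2007): Local regression adapts to an unknown smooth manifold, so unlabeled data do not improve the exponent. Theorem 2 agrees with this and identifies the gain in the dependence on $d$.

**Separations between supervised and semi-supervised learning:** Singh et al. (2008), Niyogi (2013) and Azizyan et al. (2013) use small gaps or complicated supports that a small sample cannot resolve. Globerson et al. (2017) obtain an arbitrarily large gap for a manifold-based method related to subspace clustering. In our examples the manifold is a single cube whose intrinsic and ambient metrics nearly coincide, and the bounds match in both sample sizes.

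**Lipschitz regression in high dimension:** Bizeul and Klartag (2025) study the entropy and learning of Lipschitz functions under Gaussian measures, and under log-concave measures with a polynomial approximation property. Theorem 1 adapts their approach, which combines orthogonal expansions with smoothed random functions. In their setting least squares handles an unknown marginal. Theorem 3 shows that a slight bending can make an unknown marginal superpolynomially more costly.

**Generative models and tools:** Schreuder et al. (2021) study estimation of images of the uniform measure on a cube. Testing between convex neighborhoods of a net goes back to Le Cam (1973) and Birgé (1983), and our selection rule is of the type introduced by Yatracos (1985). Learning from a cover under a known marginal is due to Benedek and Itai (1991). Lemma 5 is related to random projections of manifolds (Baraniuk and Wakin, 2009). Spiral maps and the rigidity of near-isometries are classical (John, 1961). The new ingredients here are the hidden-sign construction of Section 3.3 and its exact match with the spectral bound on embeddings in Lemma 8.

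## 5. Unsupervised and Fully Supervised Cases

In this section $\delta$ and $A$ are fixed, both inequalities in (1) hold, $d^3\le D\le d^A$, and $d$ is sufficiently large. Constants depend only on $\delta$ and $A$.

### 5.1 Unsupervised Learning

**Corollary 12** *For $e^d\le u\le e^{d^2}/2$, estimators based on $u$ unlabeled examples satisfy*

$$\inf_{\hat P}\sup_{T\in\mathcal T_\delta}\mathbb E\,W_2(\hat P,P_T)^2\asymp u^{-2/d}.$$

*In contrast, every probability measure $\mu$ supported on $u$ points satisfies $W_2(\mu,P_T)^2\ge c\,d\,u^{-2/d}$.*

**Proof** The upper bound follows from Proposition 10, Lemma 4(c) and (2).

Conversely, suppose that some $\hat P$ has worst-case risk at most $w>0$. Using a countable dense subset of $\mathcal T_\delta$, select $T'$ such that $W_2(P_{T'},\hat P)$ is within $\sqrt w$ of its infimum over the class. Then $\mathbb E\,W_2(P_{T'},P_T)^2\le9w$. Apply Proposition 11 to $u$ further labeled examples, with $s$ from Lemma 4(c). Together with Theorem 2 and (2), this gives

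$$c\,(2u)^{-2/d}\le R(u,u)\le C\big(u^{-2/d}/d+w\big).$$

For large $d$ it follows that $w\ge c'u^{-2/d}$.

For the last claim, the preimage under $T$ of a ball of radius $r$ has diameter at most $2r$. The ball therefore has $P_T$-measure at most $\omega_dr^d$, where $\omega_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball. So at least half of the mass lies farther than $(2u\omega_d)^{-1/d}\ge c\sqrt d\,u^{-1/d}$ from any given $u$ points. ∎

The marginal can thus be located about $\sqrt d$ times more precisely than the spacing of the sample.

### 5.2 Fully Supervised Learning

**Corollary 13** *For $l\le e^{d^2}$ we have $R(l,0)\asymp l^{-2/d}$. If also $l\ge e^d$, then $R(l,0)/R^*(l)\asymp d$.*

**Proof** The proof of Theorem 2 shows that $1/\lambda_d(l)\le\min\{1,d/\lambda_d(l)\}\le225\,l^{-2/d}$. Now use Theorems 1 and 2 and equation (2). ∎

## 6. Conclusions and Further Directions

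For Lipschitz regression on an embedded cube of fixed distortion, and for sample sizes up to $e^{d^2}$, we have determined the minimax risk in both sample sizes up to dimension-free constants. Unlabeled data can save exponentially many labels even when there are no clusters and ambient distances are reliable. The saving remains superpolynomial as the distortion vanishes, provided that $\delta d\to\infty$. Several questions remain.

1. **Efficient algorithms:** Can the risk in Theorem 2 be attained in time polynomial in the sample size, for instance by a data-dependent kernel?
2. **Small distortion and high accuracy:** The exponents in Theorem 3 match up to a factor of order $1/\varepsilon$. The joint dependence on $\delta$ and $\varepsilon$ is open.
3. **Codimension:** Our lower bounds use many normal directions. We do not know the minimax risk when $D=d$.
4. **Unknown intrinsic geometry:** It would be of interest to replace the parametrization by a cube with an intrinsic assumption, such as a lower bound on Ricci curvature.
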